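# QUANTUM TRAINING OF RADIAL BASIS FUNCTION NETWORKS BY THREE AVERAGES

Claude

*Autonomous unpublished manuscript*

Shao bounded the quantum time needed to train a Gaussian radial basis function (RBF) network whose centers are either the training samples or their $K$-means. We give one short proof for both choices. A center is an average of samples, a Gaussian is a Poisson average of powers, and a regularized inverse is a geometric average of Grover iterates. The same one-line lemma implements all three averages, and the only result quoted in the proof is amplitude amplification. The resulting bounds improve on Shao's in the condition number and the precision. His bounds suppress two parameters, the radius of the data relative to the width and the overlap of the labels with the range of the network. We track both and show that neither can be left unrestricted.

*Keywords*: quantum algorithm, radial basis function network, linear combination of unitaries

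## 1 Introduction

### 1.1 Background

Once the centers of an RBF network [1] are fixed, its weights solve a dense least squares problem. Shao [2] showed how to prepare the quantum state of these weights. His main construction writes distances into registers by amplitude estimation, evaluates the Gaussian by reversible arithmetic, simulates the resulting dense Hamiltonian, and runs the HHL algorithm [3]. For $K$-means centers, each matrix entry also needs an HHL-type multiplication by the sample matrix and estimates of a cluster size, a norm and an inner product.

Later work offers other ways to perform some of these steps when the centers are the samples. Cui and Xiang [4] analyze the approach through coherent states and density matrix exponentiation. Liu et al. [5] block-encode the Gaussian matrix by a Taylor expansion, using arithmetic circuits to handle the norms. Their encoding can be passed to a solver based on polynomial approximation of $1/x$ [6, 7], on dissipation [8], or on transducers [9]. This is the shortest earlier route that we know, and it leaves the inversion to a substantial theorem. For $K$-means centers we know of no proof besides [2].

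The proof below treats both choices and includes the inversion. It needs no phase or amplitude estimation, no Hamiltonian simulation, no circuit for the exponential function, and no quantum signal processing.

### 1.2 Radial basis function networks

Let $\mathbf x^{(1)},\dots,\mathbf x^{(M)}\in\mathbf R^N$ be the samples, where $M\ge2$. Let $X$ be the matrix with these columns and $\mathbf r\in\mathbf R^M$ the vector of labels. The centers $\mathbf m^{(1)},\dots,\mathbf m^{(K)}$ are chosen in one of two ways.

- **Type I.** $K=M$ and $\mathbf m^{(j)}=\mathbf x^{(j)}$.
- **Type II.** $\mathbf m^{(j)}$ is the mean of the samples indexed by $\mathcal C_j$, where $\mathcal C_1,\dots,\mathcal C_K$ are the nonempty clusters found by $K$-means.

For a width $\sigma>0$, the matrix of the network and the weight vector are

$$A=(a_{ij})_{M\times K},\qquad a_{ij}=\exp\big(-\|\mathbf x^{(i)}-\mathbf m^{(j)}\|^2/2\sigma^2\big),\qquad \mathbf w=A^+\mathbf r, \tag{1.1}$$

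where $A^+$ is the pseudoinverse. In type I, $A$ is taken to be invertible. We write $\kappa$ for the ratio of the largest to the smallest nonzero singular value of $A$, and $\kappa(X)$ for the same ratio for $X$. To *obtain* $|\mathbf w\rangle=\mathbf w/\|\mathbf w\|$ to precision $\epsilon\in(0,1)$ means to announce success with probability at least $2/3$ and, upon success, to hold a state within distance $\epsilon$ of $|\mathbf w\rangle$.

We use the input model of [2]. Given $i$ in superposition, one can load $|\mathbf x^{(i)}\rangle$, or read $\|\mathbf x^{(i)}\|$ and perform a rotation controlled by it, in time $O(\log MN)$. The state $|\mathbf r\rangle$ has the same cost. In type II the clustering is supplied by a circuit of cost $T_K$ that generates

$$|\chi\rangle=\frac1{\sqrt M}\sum_{j=1}^K|j\rangle\sum_{l\in\mathcal C_j}|l\rangle. \tag{1.2}$$

As in [2], these operations are treated as exact and may be controlled and inverted. Shao takes from Lloyd et al. [10] the value $T_K=O(\epsilon^{-1}K\log MN)$, or $T_K=O(\epsilon^{-1}\log KMN)$ for well separated centers. Our proof works for any $T_K$, and we substitute these values only to recover his formulas.

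For type I, Theorems 1 and 3 of [2] state that $|\mathbf w\rangle$ can be obtained in time

$$O(\epsilon^{-3}\kappa^3N\log M)\quad\text{and}\quad O(\epsilon^{-4}\kappa^3\log MN). \tag{1.3}$$

For type II and the two values of $T_K$, Theorem 2 of [2] gives

$$O\big(\epsilon^{-5}\sqrt M\kappa^3(K+\kappa(X))\log MN\big)\quad\text{and}\quad O\big(\epsilon^{-5}\sqrt M\kappa^3\kappa(X)\log KMN\big). \tag{1.4}$$

The constants in these bounds hide two parameters. Fix $R\ge\max_i\|\mathbf x^{(i)}\|$ and let

$$\lambda=R^2/\sigma^2,\qquad 0<\gamma\le\|AA^+\mathbf r\|/\|\mathbf r\|. \tag{1.5}$$

In type I we take $\gamma=1$. As usual, $R$, $\gamma$ and $\kappa$ (or an upper bound used in its place) are known to the algorithm.

Shao fixes $\sigma$, notes the influence of the sample norms in his section 2.2, and normalizes the samples in his section 3.2. His estimate of the success probability takes $\mathbf r$ in the range of $A$. Thus (1.3) and (1.4) are statements about $\lambda=O(1)$ and $\gamma=\Omega(1)$. Appendix A shows that they are false in this input model without such a convention. Our general bound, Proposition 1, holds for all $\lambda$ and $\gamma$.

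### 1.3 Basic idea of the quantum algorithm

We say that a circuit $U$ *prepares* a vector $\mathbf v$, not necessarily of unit length, if

$$U|0\rangle|0\rangle=|0\rangle\otimes\mathbf v+|0^\perp\rangle .$$

Here the first register is an ancilla, and $|0^\perp\rangle$ has no component in which this register is zero. If the second register is absent, $\mathbf v$ is the number $\langle0|U|0\rangle$. A *sampler* for a random variable $\omega$ with distribution $(p_\omega)$ is a unitary $P$ with $P|0\rangle=\sum_\omega\sqrt{p_\omega}|\omega\rangle|g_\omega\rangle$, where the $|g_\omega\rangle$ are arbitrary unit vectors.

**Lemma 1** *Suppose that $U_\omega$ prepares $\mathbf v_\omega$ for each $\omega$. Apply $P$, then $U_\omega$ controlled by $\omega$, then $P^\dagger$. With the registers of $P$ counted as ancillas, this circuit prepares $\mathbb E\,\mathbf v_\omega$.*

**Proof.** The coefficient of $\mathbf v_\omega$ is $\langle0|P^\dagger(|\omega\rangle\langle\omega|\otimes I)P|0\rangle=p_\omega$. □

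We apply the lemma three times.

| Random variable | Quantity averaged | Result |
|---|---|---|
| a fair coin and an index $l$ | $\mathbf x^{(i)}/R$ or $-\mathbf x^{(l)}/R$ | $(\mathbf x^{(i)}-\mathbf m^{(j)})/2R$ |
| a Poisson number $n$ | $(1-\Vert\mathbf x^{(i)}-\mathbf m^{(j)}\Vert^2/2R^2)^n$ | $a_{ij}$ |
| a geometric number $t$ | the $t$-th Grover iterate | a regularized solution of (1.1) |

The one result that we quote is the following.

**Amplitude amplification** [11, 12]. *Let $U$ be a circuit and $\Pi$ a projector with $\|\Pi U|0\rangle\|\ge a$, and let $0<\delta<1$. There is a procedure, depending only on $a$ and $\delta$, that makes $O(a^{-1}\log(2/\delta))$ uses of $U$, $U^\dagger$, the test $\Pi$ and the reflection about $|0\rangle$. It announces success with probability at least $1-\delta$, and upon success its output is exactly the state proportional to $\Pi U|0\rangle$.*

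The ingredients have precedents. Lemma 1 is the linear combination of unitaries of Childs and Wiebe [13]. The distance to a mean appears as a success probability in [10]. Averaging powers of an unknown number is a familiar device for Bernoulli factories (see [14]), and quantum versions occur in [5, 15]. The walk in Step 3 goes back to Szegedy [16] (see also [7]). Childs, Kothari and Somma [6] invert a matrix by combining powers of such a walk. We replace their approximating polynomial by a geometric series, which amounts to the classical generating function of the Chebyshev polynomials. A regularized inverse is also an intermediate step in [9].

Our contribution is to choose the three averages so that they compose exactly. No entry of $A$ is ever computed, and no perturbation theory for least squares is needed.

## 2 Training RBF networks with type I centers

We use just one property of the centers: *given $j$, we can sample an index $l$ with $\mathbb E\,\mathbf x^{(l)}=\mathbf m^{(j)}$.* In type I the sampler simply copies $l=j$. Steps 1–4 describe an ideal circuit with exact samplers, and Step 5 makes it finite.

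### 2.1 Preparing the entries

In this subsection $i$ and $j$ are held in registers that serve only as controls.

**Step 1.** Loading $|\mathbf x^{(i)}\rangle$ and rotating an ancilla to amplitude $\|\mathbf x^{(i)}\|/R$ on $|0\rangle$ prepares $\mathbf x^{(i)}/R$. Sample $l$ and a fair coin. Prepare $\mathbf x^{(i)}/R$ on heads and $-\mathbf x^{(l)}/R$ on tails. Lemma 1 gives a circuit $D_{ij}$ that prepares

$$\mathbf d_{ij}=(\mathbf x^{(i)}-\mathbf m^{(j)})/2R. \tag{2.1}$$

**Step 2.** Let $\Pi_0$ project the ancillas of $D_{ij}$ onto zero, and put $W_{ij}=D_{ij}^\dagger(I-2\Pi_0)D_{ij}$. Then $\langle0|W_{ij}|0\rangle=1-2\|\mathbf d_{ij}\|^2$, so $n$ copies of $W_{ij}$ on separate registers prepare the $n$-th power of this number. Let $n$ be Poisson with mean $\lambda$. Since $\mathbb E\,q^n=e^{-\lambda(1-q)}$ for all real $q$, Lemma 1 gives a circuit $V_{ij}$ with

$$\langle0|V_{ij}|0\rangle=\mathbb E\,\big(1-2\|\mathbf d_{ij}\|^2\big)^n=e^{-2\lambda\|\mathbf d_{ij}\|^2}=a_{ij}. \tag{2.2}$$

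### 2.2 Training the network

Define two isometries by

$$J|i\rangle=\frac1{\sqrt K}\sum_{j=1}^K|i,j\rangle|0\rangle,\qquad F|j\rangle=\frac1{\sqrt M}\sum_{i=1}^M|i,j\rangle V_{ij}|0\rangle .$$

By (2.2), the matrix $B:=J^\dagger F$ equals $A/\sqrt{MK}$, and $\|B\|\le1$. Let $\mu$ be a known number such that the nonzero singular values of $B$ lie in $[1/\mu,1]$. One may always take

$$\mu=e^{2\lambda}\kappa. \tag{2.3}$$

Indeed, $\|\mathbf x^{(i)}-\mathbf m^{(j)}\|\le2R$ gives $a_{ij}\ge e^{-2\lambda}$, and evaluating $B$ between uniform unit vectors gives $\|B\|\ge e^{-2\lambda}$.

Our target is $\mathbf z=B^+|\mathbf r\rangle$. It is a positive multiple of $\mathbf w$, and $\|\mathbf z\|\ge\|B\mathbf z\|\ge\gamma$.

**Step 3.** Each isometry adjoins zero registers and applies a circuit, which we call $U_J$ or $U_F$. Conjugating the reflections about these zero registers by $U_J$ and $U_F$ implements

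$$G=(2JJ^\dagger-I)(I-2FF^\dagger).$$

Generate $J|\mathbf r\rangle$, apply $G^t$, and then apply $U_F^\dagger$. This prepares $F^\dagger G^tJ|\mathbf r\rangle$.

Let $\mathbf u,\mathbf v$ be unit singular vectors with $B\mathbf v=s\mathbf u$ and $B^\dagger\mathbf u=s\mathbf v$, where $s=\sin\theta$ and $0<\theta\le\pi/2$. Then $JJ^\dagger(F\mathbf v)=sJ\mathbf u$ and $FF^\dagger(J\mathbf u)=sF\mathbf v$. So on the span of $J\mathbf u$ and $F\mathbf v$, the operators $JJ^\dagger$ and $FF^\dagger$ are the projectors onto these two unit vectors. On this span $G$ is therefore Grover's rotation by $2\theta$, with initial state $J\mathbf u$ and marked state $F\mathbf v$. Hence

$$F^\dagger G^tJ\mathbf u=\sin((2t+1)\theta)\,\mathbf v. \tag{2.4}$$

This includes $s=1$, where the span is a line on which $G=-1$. If instead $B^\dagger\mathbf u=0$, then $G$ fixes $J\mathbf u$ and $F^\dagger G^tJ\mathbf u=0$.

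**Step 4.** Set $h=\sqrt\epsilon/(2\mu)$ and $\rho=(1-h)/(1+h)$. Let $t$ be geometric, with $\Pr[t=k]=(1-\rho)\rho^k$ for $k\ge0$. By Lemma 1 we can prepare $\mathbf y=\mathbb E\,F^\dagger G^tJ|\mathbf r\rangle$. Summing a geometric series gives

$$\mathbb E\sin((2t+1)\theta)=\operatorname{Im}\frac{1-\rho}{e^{-\mathbf i\theta}-\rho e^{\mathbf i\theta}}=\operatorname{Im}\frac{h}{h\cos\theta-\mathbf i\sin\theta}=\frac hs\cdot\frac1{1+h^2\cot^2\theta}. \tag{2.5}$$

The last factor differs from 1 by at most $h^2\mu^2=\epsilon/4$. Expanding $|\mathbf r\rangle$ in left singular vectors of $B$ yields

$$\|\mathbf y-h\mathbf z\|\le\tfrac\epsilon4\,h\|\mathbf z\|. \tag{2.6}$$

**Step 5.** For a sufficiently large absolute constant $C$, put

$$L=C\log\frac{2\mu(1+\lambda)}{\gamma\epsilon},\qquad t_0=\lceil L/h\rceil,\qquad n_0=\lceil2(\lambda+L)\rceil. \tag{2.7}$$

Since $\rho\le e^{-2h}$ and $\mathbb E\,e^n=e^{(e-1)\lambda}$, the events $t>t_0$ and $n>n_0$ each have probability at most $e^{-2L}$. The actual circuit samples $t$ and $n$ conditioned on $t\le t_0$ and $n\le n_0$. Both are stored in unary, with the $k$-th qubit controlling the $k$-th repetition. Their samplers are then chains of $t_0$ and $n_0$ controlled rotations, whose angles do not depend on the data. For use in section 3, we also allow the sampler of $l$ to raise a failure flag with probability at most $e^{-2L}$, provided that $l$ has the correct distribution conditioned on no failure.

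In all three cases, one of the exact and actual sampler states arises from the other by conditioning on an event of probability at least $1-e^{-2L}$. Their inner product is thus at least $1-e^{-2L}$. A rotation in their plane, within $\sqrt2e^{-L}$ of the identity, carries one to the other. Lemma 1 constrains only $P|0\rangle$, so we may take each exact sampler to be the actual one followed by this rotation. For $l$, the rotation is controlled by $j$.

Now replace exact samplers by actual ones, one call at a time, in the order $t,n,l$. Once a counter is cut off, the registers beyond the cutoff stay zero and can be deleted. There remain $2t_0+1$ calls to $V$ or $V^\dagger$, each containing $n_0$ copies of $W$. So there are $O(t_0n_0)$ replacements, and each moves the final state by at most $\sqrt2e^{-L}$. The actual circuit therefore prepares a vector $\tilde{\mathbf y}$ with

$$\|\tilde{\mathbf y}-\mathbf y\|=O\big(h^{-1}(1+\lambda)L^2e^{-L}\big)\le\tfrac\epsilon4\,h\gamma, \tag{2.8}$$

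where the last inequality follows from the choice of $L$.

By (2.6) and (2.8), $\|\tilde{\mathbf y}-h\mathbf z\|\le\frac\epsilon2h\|\mathbf z\|$. Hence $\tilde{\mathbf y}/\|\tilde{\mathbf y}\|$ is within $\epsilon$ of $|\mathbf w\rangle$, and $\|\tilde{\mathbf y}\|\ge h\gamma/2$. Amplitude amplification extracts this state with $O(1/(h\gamma))$ runs. If sampling $l$ costs $T_S$, one run costs $O(t_0n_0(T_S+\log MN))$. This includes the reflections, whose cost is linear in the number of qubits involved. We have proved the following.

**Proposition 1** *Suppose that, given $j$, an index $l$ with $\mathbb E\,\mathbf x^{(l)}=\mathbf m^{(j)}$ can be sampled in time $T_S$, with flagged failure probability at most $e^{-2L}$. Then for all $\lambda$ and $\gamma$, the state $|\mathbf w\rangle$ can be obtained to precision $\epsilon$ in time*

$$O\Big(\frac{\mu^2L(\lambda+L)}{\gamma\epsilon}\,(T_S+\log MN)\Big), \tag{2.9}$$

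*where $L$ is given by (2.7) and one may take $\mu=e^{2\lambda}\kappa$.*

In type I we have $T_S=O(\log M)$ and $\gamma=1$, which gives the first main result.

**Theorem 1** *Let the centers be the training samples, and let $\lambda=O(1)$. Then $|\mathbf w\rangle$ can be obtained to precision $\epsilon$ in time*

$$O\big(\epsilon^{-1}\kappa^2\log^2(2\kappa/\epsilon)\log MN\big). \tag{2.10}$$

Since $\log^2(2\kappa/\epsilon)=O(\kappa/\epsilon)$, this is $O(\epsilon^{-2}\kappa^3\log MN)$. Together with $\log MN=O(N\log M)$, it implies both bounds in (1.3).

**Remark 1** One could instead read $\kappa$ in [2] as the reciprocal of the least nonzero singular value of the matrix simulated there, which is $A/M$ or the Hermitian extension of $A/(M+K)$. Proposition 1 then applies with $\mu=\kappa$, and its dependence on $\lambda$ is linear up to logarithms.

**Remark 2** In type I, $A$ is positive definite with trace $M$, so its least eigenvalue is at most 1. We saw that $\|A\|\ge e^{-2\lambda}M$, and therefore $\kappa\ge e^{-2\lambda}M$. The bounds (1.3) and (2.10) hold, but they do not amount to an exponential speedup in $M$. Lowe, Kim and Bondesan [17] prove such growth of the condition number for general kernels.

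## 3 Training RBF networks with type II centers

### 3.1 Sampling from a cluster

If $l$ is uniform in $\mathcal C_j$, then $\mathbb E\,\mathbf x^{(l)}=\mathbf m^{(j)}$. So it remains only to sample from a given cluster.

Given $j$, generate $|\chi\rangle$ and test whether its first register equals $j$. The test succeeds with probability $\#(\mathcal C_j)/M\ge1/M$, and the second register is then uniform on $\mathcal C_j$. Apply amplitude amplification with $a=M^{-1/2}$ and $\delta=e^{-2L}$, deferring all measurements. The extra registers do no harm, because Lemma 1 allows arbitrary vectors $|g_\omega\rangle$. This gives the sampler required in Proposition 1, with

$$T_S=O\big(L\sqrt M\,(T_K+\log M)\big). \tag{3.1}$$

### 3.2 Training the network

Substituting (3.1) into (2.9) gives the second main result.

**Theorem 2** *Let the centers be the means of the clusters in (1.2), and let $\lambda=O(1)$ and $\gamma=\Omega(1)$. Then $|\mathbf w\rangle$ can be obtained to precision $\epsilon$ in time*

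$$O\big(\epsilon^{-1}\sqrt M\kappa^2\log^3(2\kappa/\epsilon)\,(T_K+\log MN)\big). \tag{3.2}$$

Since $\log^3(2\kappa/\epsilon)=O(\kappa/\epsilon)$, the two values of $T_K$ used in [2] give

$$O(\epsilon^{-3}\sqrt M\kappa^3K\log MN)\quad\text{and}\quad O(\epsilon^{-3}\sqrt M\kappa^3\log KMN).$$

These imply both bounds in (1.4), and neither involves $\kappa(X)$.

## 4 Conclusions

All three training theorems of [2] follow from the identities (2.1), (2.2) and (2.5), Grover's rotation, and one truncation estimate. The two types of centers differ only in how an index is sampled, so the same proof covers any centers that are efficiently samplable convex combinations of the data. We have not tried to optimize the dependence on $\kappa$ or $\epsilon$. As in [2], the results presuppose quantum access to the data and, in type II, to the clustering.

## Appendix A: The two suppressed parameters

This appendix is not used in the proofs above. It shows that (1.3) and (1.4) cannot hold uniformly in $\lambda$, and that (1.4) cannot hold uniformly in $\gamma$.

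**Proposition 2** *Let $\epsilon=1/10$. In the worst case, obtaining $|\mathbf w\rangle$ requires*

*(a) $\Omega(\sqrt\lambda)$ input queries in either type, even when $\gamma=1$ and $M,N,K,\kappa,\kappa(X)$ are bounded;*

*(b) $\Omega(1/\gamma)$ input queries in type II, even when $M,N,K,\kappa,\kappa(X),\lambda$ are bounded;*

*(c) $\Omega(\sqrt M)$ input queries in type I when $\lambda$ is unrestricted, even when $N=1$, $\kappa\le5$ and the coordinates of the samples can be read directly.*

**Proof.** Repeating the algorithm up to four times gives an unconditional output within trace distance $0.12$ of $|\mathbf w\rangle$. If the oracles of two instances differ by $\eta$ in operator norm, the outputs after $Q$ queries differ by at most $Q\eta$. So $Q=\Omega(1/\eta)$ whenever the two target states have trace distance at least $1/3$.

(a) Let $\mathbf x^{(1)}=(R,0)$ and $\mathbf x^{(3)}=(0,R)$. Place $\mathbf x^{(2)}$ on the same circle, at distance $\sigma$ from $\mathbf x^{(1)}$ in one instance and $2\sigma$ in the other. Take $\mathbf r=(1,0,0)$, and in type II let each sample be its own cluster. The oracles can be chosen to differ by $O(\sigma/R)$.

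As $\sigma/R\to0$, we have $\kappa(X)\to\sqrt2$ and
$$A\to\begin{pmatrix}1&a&0\\a&1&0\\0&0&1\end{pmatrix},\qquad a=e^{-1/2}\ \text{ or }\ a=e^{-2}.$$
So $\kappa$ stays bounded. The targets tend to the states proportional to $(1,-a,0)$, whose trace distance exceeds $0.39$.

(b) Take $N=\sigma=1$ and the samples $\frac12,\frac12,-\frac12,-\frac12$, with the two evident clusters. Let
$$\mathbf r_\pm=\sqrt{(1-\gamma^2)/2}\;(1,-1,0,0)+\tfrac\gamma2\,(1,1,\pm1,\pm1).$$
The first summand is orthogonal to the range of $A$, and the second is a multiple of $A(1,\pm1)^T$. So the two targets are orthogonal, while the oracles can be chosen to differ by $O(\gamma)$.

(c) Take $\sigma=1$, $\mathbf r=(1,0,\dots,0)$ and $x^{(i)}=10i$, except that $x^{(k)}=11$ for one unknown $k\ge2$. Let $A_0$ be the identity matrix with additional entries $e^{-1/2}$ in positions $(1,k)$ and $(k,1)$. Bounding row sums gives
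$$\|A-A_0\|\le2\sum_{d\ge9}e^{-d^2/2}<10^{-16}.$$
Hence $\kappa\le5$, and $|\mathbf w\rangle$ is within $10^{-14}$ of the state proportional to $|1\rangle-e^{-1/2}|k\rangle$. Measuring the output finds $k$ with probability greater than $0.26-0.12>1/8$.

Each input query can be simulated with $O(1)$ queries of the form "is $i=k$?". Finding one marked item among $M-1$ with constant probability requires $\Omega(\sqrt M)$ such queries [18]. □
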